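# Bounding DUET's Regret via the Strong Law of Large Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

How well DUET (Chen et al., 2025) optimizes an LLM training data mixture depends on the mixing ratios it proposes and on the error with which it evaluates them. Its main theorem bounds the combined effect, the *attained average regret*. However, the original proof rests on an infinite-dimensional self-normalized concentration inequality. That inequality also requires centered noise, while DUET's noise is positive. Can the theorem be proved without it? This paper presents a short proof from the strong law of large numbers and one matrix identity. The proof gives more than the original bound: the attained average regret converges **almost surely to the mean estimation error**, which is less than $1/k$ for sampling size $k$. A separate, self-contained argument gives the same limit when DUET's objective is replaced by any function of finite RKHS norm on the whole simplex.

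## 1 Introduction

DUET (Chen et al., 2025) chooses training data for a task that can be observed only through feedback. At each iteration, *Bayesian optimization* (BO) proposes a mixing ratio of data domains. DUET samples $k$ data mixtures with this ratio and reports the smallest of their losses. The main theorem of that work (its Theorem 4.1, hereafter the *DUET theorem*) bounds the long-run average gap between the reported and optimal losses. With probability $1-\delta$, the bound is of order $\delta^{-1/4}k^{-1/2}$.

The original proof has many ingredients. It imports a confidence bound and a bound on summed posterior deviations from Chowdhury & Gopalan (2017), and it implicitly needs a growth rate for the information gain (Srinivas et al., 2010). It then treats the estimation error through a six-step integral estimate and Chebyshev's inequality. How much of this does a statement about $T\to\infty$ require?

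This paper shows that none of it is required. A mixture contains $M$ data points, so DUET's objective is defined at finitely many ratios. On these ratios, the posterior mean differs from the ordinary sample mean by at most a constant multiple of the posterior deviation. The exploration parameter eventually exceeds every constant, and the strong law does the rest.

**Related works.** The proof of Chen et al. (2025) follows the attained-regret analysis of Chen et al. (2024), and we know of no other proof of the DUET theorem. A later analysis of a related algorithm (Chen et al., 2026) also builds on Chowdhury & Gopalan (2017). Whitehouse et al. (2023) give a simpler route to self-normalized concentration in Hilbert spaces, but it starts from the finite-dimensional inequality and still needs centered noise.

The closest work in method concerns classical bandits. Using the strong law there goes back to Robbins (1952). Cowan & Katehakis (2015) use it to analyze policies that inflate sample means by a slowly diverging bonus, and Fan & Glynn (2022) adapt their argument to UCB. We borrow this idea, together with the standard optimism inequality (Srinivas et al., 2010). What we add is the reduction of DUET to such a policy. Our contributions are:

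- We compare DUET's posterior with sample means by a deterministic calculation (Sec. 3).
- We prove the DUET theorem with no added assumption, and replace its bound by the exact almost-sure limit (Sec. 4.1). The complete proof consists of Eq. 7 and App. B.1–B.2.
- We show that the limit is unchanged for the continuous relaxation of the problem (Sec. 4.2). This argument is longer, and the proof of the DUET theorem does not use it.

## 2 Preliminaries

### 2.1 Bayesian optimization

Let $\kappa(r,r')\triangleq\exp(-\|r-r'\|_2^2/(2\ell^2))$ be the squared exponential (SE) kernel used by DUET. Its Gram matrix on distinct points is positive definite. Given observations $\boldsymbol y_t=(\tilde y_s)_{s\le t}$ at inputs $r_1,\dots,r_t$, write $K_t\triangleq[\kappa(r_s,r_{s'})]_{s,s'\le t}$ and $\kappa_t(r)\triangleq[\kappa(r,r_s)]_{s\le t}$. The posterior mean and variance are

$$
\mu_t(r)\triangleq\kappa_t(r)^\top(K_t+\zeta I)^{-1}\boldsymbol y_t,\qquad
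\sigma_t^2(r)\triangleq1-\kappa_t(r)^\top(K_t+\zeta I)^{-1}\kappa_t(r).\tag{1}
$$

The *lower confidence bound* (LCB) rule of Chowdhury & Gopalan (2017) is

$$
r_{t+1}\in\arg\min_r\ \mu_t(r)-\beta_{t+1}\sigma_t(r),\qquad
\beta_{t+1}\triangleq B+R\sqrt{2(\gamma_t+1+\ln(1/\delta_1))}.\tag{2}
$$

Here $\gamma_t$ is the maximum of $\frac12\ln\det(I+K_t/\zeta)$ over all sequences of $t$ inputs. We allow any constants $B\ge0$, $R>0$ and $\delta_1\in(0,1)$. A fixed number of initial queries may be chosen arbitrarily as a warm start.

The regularizer $\zeta$ is either a positive constant or $1+2/T$ for horizon $T$, since both choices appear in Chen et al. (2025). Thus $\zeta\in[\zeta_0,\zeta_1]$, where $\zeta_0=\zeta_1=\zeta$ in the first case and $[\zeta_0,\zeta_1]=[1,3]$ in the second. In the second case each horizon has its own run, and we take limits by letting the runs share their random errors.

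### 2.2 Problem setting: The attained regret of DUET

Let $S_r$ be the collection of mixtures of exactly $M$ data points whose proportions across $n$ domains equal $r$. DUET minimizes the outer objective

$$
f(r)\triangleq\min_{\mathcal X\in S_r}\mathcal L_{\rm eval}(\theta_{\mathcal X}),\tag{3}
$$

where $\theta_{\mathcal X}$ is the model trained on $\mathcal X$. Let $r^*$ be a minimizer.

At iteration $t$, the observation $\tilde y_t=f(r_t)+\epsilon_t$ is the smallest of $k$ fresh independent losses. Each loss is modeled as $f(r_t)$ plus a rate-one exponential variable conditioned to lie in $[0,c]$. Hence $\epsilon_t$ is independent of $r_t$ and the past, and

$$
\mathbb P(\epsilon_t>u)=\left(\frac{e^{-u}-e^{-c}}{1-e^{-c}}\right)^k,\qquad 0\le u\le c.\tag{4}
$$

With $R_T\triangleq\sum_{t\le T}(f(r_t)-f(r^*))$, the *attained cumulative regret* is

$$
\tilde R_T\triangleq\sum_{t=1}^T|\tilde y_t-f(r^*)|=R_T+\sum_{t=1}^T\epsilon_t.\tag{5}
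$$

The DUET theorem assumes that $f$ has bounded norm in the reproducing kernel Hilbert space (RKHS) of $\kappa$. It asserts that, with probability at least $1-\delta$,

$$
\lim_{T\to\infty}\frac{\tilde R_T}{T}\le\frac{6(\sqrt[4]\delta+\sqrt k)}{\sqrt[4]\delta\,k}+2A_{c,k}+\frac{\sqrt{2A_{c,k}}}{\sqrt[4]\delta},
\qquad A_{c,k}\triangleq\frac{c^2(1-e^{-c}-\frac c2)^{k-1}}{(1-e^{-c})^k}.\tag{6}
$$

App. A discusses some details of this statement.

## 3 Analyzing DUET using Sample Means

### 3.1 Reformulation as a finite-armed bandit

The objective in Eq. 3 is defined, and DUET can sample from $S_r$, exactly when $r$ belongs to

$$
\mathcal G\triangleq\{r:S_r\neq\emptyset\}\subseteq\{0,\tfrac1M,\dots,1\}^n.
$$

So the outer problem has $p\triangleq|\mathcal G|<\infty$ arms. This is a consequence of the constraint $|\mathcal X|=M$.

**What if BO searches the whole simplex?** Suppose that $S_r$ is extended to every $r$ by rounding to $\mathcal G$. Then $f$ still takes finitely many values. Functions in the RKHS are continuous and the simplex is connected, so the RKHS hypothesis forces $f$ to be constant. Then $R_T=0$, and Eq. 6 follows from the strong law and Eq. 7 below. Alternatively, one can abandon Eq. 3 and let $f$ be an arbitrary RKHS function on the simplex. Sec. 4.2 covers this relaxation.

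### 3.2 Using a tail comparison for the inner problem

For $u\ge0$ we have $e^{-u}-e^{-c}\le e^{-u}(1-e^{-c})$. By Eq. 4, the mean estimation error therefore satisfies

$$
\bar\epsilon\triangleq\mathbb E\epsilon_t=\int_0^c\left(\frac{e^{-u}-e^{-c}}{1-e^{-c}}\right)^k du\le\int_0^c e^{-ku}\,du<\frac1k.\tag{7}
$$

### 3.3 Using sample means for the outer problem

Let $N_t(r)$ count the queries at $r$ in the first $t$ iterations. Let $\bar y_t(r)$ be the average of their observations, with $\bar y_t(r)\triangleq f(r)$ if there are none.

**Lemma 3.1.** *There are constants $a,b,C>0$ such that, for every sequence of queries, every $t\ge0$ and every $r\in\mathcal G$,*

$$
\frac{a}{\sqrt{1+N_t(r)}}\le\sigma_t(r)\le\frac{b}{\sqrt{1+N_t(r)}},\qquad
|\mu_t(r)-\bar y_t(r)|\le C\sigma_t(r).
$$

App. B.1 proves this by writing the posterior in terms of its precision matrix. Once $\beta_{t+1}$ is large, the lemma says that the LCB index is a sample mean minus a bonus of order $\beta_{t+1}/\sqrt{1+N_t(r)}$.

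## 4 Theoretical Analysis

### 4.1 Convergence analysis of DUET using the strong law

**Theorem 4.1.** *Let $f$ be the outer objective of Eq. 3, and let the errors follow Eq. 4 with any $c>0$ and $k\ge1$. Then DUET with the LCB rule of Eq. 2 satisfies*

$$
\lim_{T\to\infty}\frac{\tilde R_T}{T}=\bar\epsilon<\frac1k\qquad\text{almost surely.}
$$

*In particular, Eq. 6 holds with probability one whenever its right-hand side is defined.*

App. B.2 contains the proof. The sample means estimate $f+\bar\epsilon$, and the common shift $\bar\epsilon$ cancels when the LCB rule compares two ratios. Hence $R_T=o(T)$, and only the estimation error remains in Eq. 5.

### 4.2 Convergence analysis for the continuous relaxation

**Theorem 4.2.** *Let $n\ge2$, let $f$ be any function of finite RKHS norm on the probability simplex, and minimize over the whole simplex in Eq. 2. Let the errors follow Eq. 4, with variance $v$. If $R^2\zeta_0>v$, then the conclusions of Theorem 4.1 hold.*

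*The condition holds whenever $\zeta_0\ge1$ and $\epsilon_t-\bar\epsilon$ is $R$-sub-Gaussian, as in the calibration of Chowdhury & Gopalan (2017).*

App. B.3 contains the proof. More work is needed here because the RKHS on the simplex contains no nonzero constant (Steinwart et al., 2006), so it does not contain $f+\bar\epsilon$.

## 5 Practical considerations

The proof of Theorem 4.1 uses the exploration schedule only through $\beta_t\to\infty$ and $\beta_t=o(\sqrt t)$. It needs no knowledge of the RKHS norm or the noise level. It also allows $\ell$ to be refitted at every iteration within a compact subinterval of $(0,\infty)$, because the constants in Lemma 3.1 are uniform there.

## 6 Conclusion and Limitations

The DUET theorem follows from comparing the posterior with sample means, and the limit it bounds equals the mean estimation error. Like the original statement, our result is asymptotic. The constants depend on $p$ and on the smallest eigenvalue of a Gram matrix, so they are uninformative for a budget of ten iterations. Neither result covers the constant $\beta_t$ used in the experiments of Chen et al. (2025).

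## A Supplementary Material

### A.1 Details of the original statement

**Definition of the regret.** Eq. 5 is the definition used in the proof of Chen et al. (2025). Their main text instead displays $\sum_t|\tilde y_t-f(r_t)|$ and $\sum_t|f(r^*)+\epsilon_t-f(r_t)|$. All three sums are within $R_T$ of $\sum_t\epsilon_t$. Since we prove $R_T=o(T)$, our theorems hold for all three.

**Range of $c$.** If $k$ is even and $c/2>1-e^{-c}$, then $A_{c,k}<0$ and the square root in Eq. 6 is undefined. The original proof takes $c\le1$. Our limit holds for every $c>0$.

**Choice of $R$.** The original proof writes $R=c^2/4$, whereas Hoeffding's lemma gives $R^2=c^2/4$. Theorem 4.1 covers both values. Theorem 4.2 covers each value that satisfies its stated condition.

### A.2 Why the shift must be retained

Lemma B.2 of Chen et al. (2025) is applied to give $|\mu_t-f|\le\beta_{t+1}\sigma_t$. This cannot hold for all $t$ with positive errors. At the most frequently queried ratio we have $N_t(r)\ge t/p$. There, Lemma 3.1 and the strong law give $\mu_t(r)-f(r)\to\bar\epsilon>0$, while $\beta_{t+1}\sigma_t(r)\to0$. Our proofs therefore compare $\mu_t$ with $f+\bar\epsilon$.

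## B Proofs

All constants below are uniform over $\zeta\in[\zeta_0,\zeta_1]$.

### B.1 Proof of Lemma 3.1

View functions on $\mathcal G$ as vectors in $\mathbb R^p$. Let $K\succ0$ be the Gram matrix of $\mathcal G$, and let $N_t$ be the diagonal matrix of counts. Eq. 1 is the posterior for the prior $\mathcal N(0,K)$ and Gaussian noise of variance $\zeta$. In precision form (the Woodbury identity), it reads

$$
\Sigma_t=(K^{-1}+N_t/\zeta)^{-1},\qquad \sigma_t^2(r)=(\Sigma_t)_{rr},\qquad
\mu_t=\Sigma_tN_t\bar y_t/\zeta=\bar y_t-\Sigma_tK^{-1}\bar y_t.
$$

Set $a^2\triangleq\min(\lambda_{\min}(K),\zeta_0)$ and $b^2\triangleq\max(\lambda_{\max}(K),\zeta_1)$. Then

$$
b^{-2}(I+N_t)\preceq\Sigma_t^{-1}\preceq a^{-2}(I+N_t).
$$

Inverting and reading the diagonal gives the bounds on $\sigma_t$.

Next, apply Cauchy–Schwarz in the inner product defined by $\Sigma_t$, and use $\Sigma_t\preceq K$:

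$$
|\mu_t(r)-\bar y_t(r)|=|(\Sigma_tK^{-1}\bar y_t)(r)|\le\sigma_t(r)\sqrt{\bar y_t^\top K^{-1}\bar y_t}.
$$

Since $f\le\bar y_t\le f+c$, we may take $C\triangleq\sqrt p\,(\max_{\mathcal G}|f|+c)/a$. ∎

### B.2 Proof of Theorem 4.1

Draw independent errors $\epsilon_{r,j}$ from Eq. 4 in advance, and use $\epsilon_{r,j}$ for the $j$-th query at $r$. This does not change the law of a run. Work on the probability-one event that the strong law holds for all $p$ sequences, and fix $\eta>0$. There is a $j_0\ge1$ such that

$$
\Big|\frac1j\sum_{i=1}^j\epsilon_{r,i}-\bar\epsilon\Big|\le\eta\qquad\text{for all }r\in\mathcal G\text{ and }j\ge j_0.
$$

Grouping iterations by ratio gives

$$
\Big|\sum_{t=1}^T\epsilon_t-\bar\epsilon T\Big|\le\eta T+pcj_0.\tag{8}
$$

If $N_t(r)\ge j_0$, then $|\bar y_t(r)-f(r)-\bar\epsilon|\le\eta$. Otherwise this difference is at most $c$, and Lemma 3.1 gives $c\le c\sqrt{j_0}\,\sigma_t(r)/a$. Hence, whenever $\beta_{t+1}\ge C+c\sqrt{j_0}/a$, the lemma yields

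$$
|\mu_t(r)-f(r)-\bar\epsilon|\le\eta+\beta_{t+1}\sigma_t(r)\qquad\text{for all }r.\tag{9}
$$

The matrix $K_t$ has trace $t$ and rank at most $p$, so $\ln(1+t/\zeta)\le2\gamma_t\le p\ln(1+t/\zeta)$. Thus $\beta_t=\Theta(\sqrt{\ln t})$, and Eq. 9 holds for all $t$ beyond a threshold that does not depend on $T$.

For such $t$ after the warm start, apply Eq. 9 at $r_{t+1}$, then the LCB rule, then Eq. 9 at $r^*$:

$$
\begin{aligned}
f(r_{t+1})+\bar\epsilon
&\le\mu_t(r_{t+1})+\beta_{t+1}\sigma_t(r_{t+1})+\eta\\
&\le\mu_t(r^*)-\beta_{t+1}\sigma_t(r^*)+2\beta_{t+1}\sigma_t(r_{t+1})+\eta\\
&\le f(r^*)+\bar\epsilon+2\beta_{t+1}\sigma_t(r_{t+1})+2\eta.
\end{aligned}\tag{10}
$$

Just before the $j$-th query at a ratio, its posterior deviation is at most $b/\sqrt j$. Therefore $\sum_{t<T}\sigma_t(r_{t+1})\le2bp\sqrt T$, and summing Eq. 10 gives

$$
0\le R_T\le2\eta T+O(\sqrt{T\ln T}).
$$

As $\eta$ was arbitrary, Eqs. 5 and 8 give $\tilde R_T/T\to\bar\epsilon$. Finally, $\bar\epsilon<1/k$ by Eq. 7, and the right-hand side of Eq. 6 is at least $6/k$ whenever it is defined. ∎

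### B.3 Extending the analysis to the whole simplex: Proof of Theorem 4.2

We establish Eq. 9 again and reuse Eq. 10. The following devices are known, and we derive each where it is used:

- The truncation in Step 1 follows Srinivas et al. (2010) and Vakili et al. (2021b).
- The recursion in Step 2 follows Lai & Wei (1982) and Dani et al. (2008), in the kernel form of Zhdanov & Kalnishkan (2013). See also Jun & Kim (2024).
- In Step 3, Eq. 14 appears in Vakili et al. (2021a), and the approximation error is handled as in Bogunovic & Krause (2021).

Put $d\triangleq n-1$. After an isometry and a rescaling, $\ell=1$ and the domain is a compact subset of $\mathbb R^d$. It lies in a ball of radius $\rho$ about the origin and contains an axis-parallel cube of side $\omega>0$. We work in the RKHS on $\mathbb R^d$, to which $f$ extends with the same norm. Write $\phi(r)\triangleq\kappa(r,\cdot)$ and $\xi_s\triangleq\epsilon_s-\bar\epsilon$. Runs with different horizons share the sequence $(\epsilon_s)$.

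**Step 1. Estimate the information gain.** We claim that

$$
\gamma_t=\Omega\big((\ln t)^{1+d/2}\big)\qquad\text{and}\qquad\gamma_t=O\big((\ln t)^{1+d}\big).\tag{11}
$$

For the upper bound, split the series

$$
\kappa(r,r')=e^{-(\|r\|^2+\|r'\|^2)/2}\sum_{j\ge0}\frac{\langle r,r'\rangle^j}{j!}
$$

at $J=\lceil\ln t\rceil$. This writes $K_t=P+E$ with $P,E\succeq0$. The part $P$ from $j<J$ has rank at most $J^d$ and trace at most $t$. The remainder has $\operatorname{tr}E\le t\sum_{j\ge J}\rho^{2j}/j!\le te^{-J}e^{e\rho^2}=O(1)$. By concavity of $\ln\det$,

$$
\ln\det(I+K_t/\zeta)\le\ln\det(I+P/\zeta)+\operatorname{tr}E/\zeta\le J^d\ln(1+t/\zeta)+O(1).
$$

For the lower bound, take $J=\lceil\sqrt{\ln t}\rceil$ and a grid of $J^d$ points with spacing $\omega/J$. Its Gram matrix is $G^{\otimes d}$, where $G=[q^{(i-j)^2}]_{0\le i,j<J}$ and $q=e^{-\omega^2/(2J^2)}$. Since $G_{ij}=q^{i^2}q^{j^2}(q^{-2i})^j$, Vandermonde's formula gives

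$$
\det G=\prod_{i<j}(1-q^{2(j-i)})\ge(1-q^2)^{J^2}=e^{-O(J^2\ln J)}.
$$

Query each grid point $m=\lfloor t/J^d\rfloor$ times. Additional queries cannot decrease $\det(I+K_t/\zeta)$, so

$$
2\gamma_t\ge\ln\det(mG^{\otimes d}/\zeta)=J^d\ln(m/\zeta)+dJ^{d-1}\ln\det G=(1-o(1))J^d\ln t.
$$

**Step 2. Control the centered errors.** Define

$$
Q_t\triangleq\xi_{1:t}^\top K_t(K_t+\zeta I)^{-1}\xi_{1:t},\qquad
\pi_s\triangleq\frac{\zeta}{\zeta+\sigma_{s-1}^2(r_s)},\qquad
\hat\xi_s\triangleq\kappa_{s-1}(r_s)^\top(K_{s-1}+\zeta I)^{-1}\xi_{1:s-1}.
$$

Both $\pi_s$ and $\hat\xi_s$ are determined before $\xi_s$ is drawn. The successive Schur complements of $I+K_t/\zeta$ are $1/\pi_s$. Block elimination therefore gives

$$
\det(I+K_t/\zeta)=\prod_{s\le t}\pi_s^{-1},\qquad
\xi_{1:t}^\top(I+K_t/\zeta)^{-1}\xi_{1:t}=\sum_{s\le t}\pi_s(\xi_s-\hat\xi_s)^2.
$$

Using $1-\pi_s\le\ln(1/\pi_s)$ and $K_t(K_t+\zeta I)^{-1}=I-(I+K_t/\zeta)^{-1}$, we obtain

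$$
\sum_{s\le t}(1-\pi_s)\le2\gamma_t,\qquad
Q_s-Q_{s-1}=(1-\pi_s)\xi_s^2+2\pi_s\hat\xi_s\xi_s-\pi_s\hat\xi_s^2.\tag{12}
$$

Given the past, this increment has mean $(1-\pi_s)v-\pi_s\hat\xi_s^2$. It ranges over an interval of length at most $(1-\pi_s)c^2+2c\pi_s|\hat\xi_s|$, whose square is at most $2c^4(1-\pi_s)+8c^2\pi_s\hat\xi_s^2$.

Hoeffding's lemma states that $\ln\mathbb Ee^{\alpha X}\le\alpha\mathbb EX+\alpha^2D^2/8$ if $X$ ranges over an interval of length $D$. Choose $0<\alpha\le c^{-2}$ so small that $v'\triangleq v+\alpha c^4/4<R^2\zeta_0$. The terms in $\hat\xi_s^2$ then have a nonpositive sum, which leaves

$$
\ln\mathbb E\big[e^{\alpha(Q_s-Q_{s-1})}\mid\text{past}\big]\le\alpha v'(1-\pi_s).
$$

Thus $\exp\big(\alpha Q_t-\alpha v'\sum_{s\le t}(1-\pi_s)\big)$ is a supermartingale, and $\mathbb Ee^{\alpha Q_t}\le e^{2\alpha v'\gamma_t}$ by Eq. 12. Markov's inequality and a union bound show that

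$$
Q_t\le2v'\gamma_t+3\alpha^{-1}\ln T\qquad\text{for all }t\le T,\tag{13}
$$

except with probability $T^{-2}$. By Borel–Cantelli, Eq. 13 almost surely holds for all large $T$.

**Step 3. Control the posterior mean.** Fix $r$, and put $w\triangleq(K_t+\zeta I)^{-1}\kappa_t(r)$ and $\Lambda u\triangleq\sum_sw_su(r_s)-u(r)$. Then

$$
\mu_t(r)-f(r)-\bar\epsilon=\Lambda f+\bar\epsilon\,\Lambda1+w^\top\xi_{1:t}.
$$

Expanding the square verifies that

$$
\Big\|\sum_sw_s\phi(r_s)-\phi(r)\Big\|_\kappa^2+\zeta\|w\|_2^2=\sigma_t^2(r).\tag{14}
$$

Hence $|\Lambda u|\le\|u\|_\kappa\sigma_t(r)$ for every $u$ in the RKHS, including $f$. Also $\|w\|_1\le\sqrt{t/\zeta}\,\sigma_t(r)$.

For the constant term, let $L\triangleq\rho+\sqrt{\ln t}$ and $h\triangleq(2\pi)^{-d/2}\int_{[-L,L]^d}\phi(z)\,dz$. The value $h(x)$ is the probability that $\mathcal N(x,I)$ lies in $[-L,L]^d$. The Gaussian tail bound gives $|1-h|\le2d/\sqrt t$ on the domain. The reproducing property gives $\|h\|_\kappa^2=(2\pi)^{-d/2}\int_{[-L,L]^d}h\le(2L)^d$. Therefore

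$$
|\Lambda1|\le\|h\|_\kappa\sigma_t(r)+\frac{2d}{\sqrt t}(1+\|w\|_1)\le\frac{2d}{\sqrt t}+O\big((\ln t)^{d/4}\big)\sigma_t(r).
$$

For the error term, let $u(\cdot)\triangleq\kappa_t(\cdot)^\top(K_t+\zeta I)^{-1}\xi_{1:t}$. Then $u(r)=w^\top\xi_{1:t}$ and $\zeta\|u\|_\kappa^2+\sum_su(r_s)^2=Q_t$. Writing $u(r)=\sum_sw_su(r_s)-\Lambda u$ and applying Cauchy–Schwarz with Eq. 14 gives

$$
|w^\top\xi_{1:t}|\le\sigma_t(r)\sqrt{Q_t/\zeta}.
$$

**Step 4. Sum the regret.** For $\sqrt T\le t<T$, Eq. 11 shows that $\ln T$ and $(\ln t)^{d/2}$ are both $o(\gamma_t)$. Step 3 and Eq. 13 thus give, uniformly in these $t$ and in $r$,

$$
|\mu_t(r)-f(r)-\bar\epsilon|\le o(1)+\big(\sqrt{v'/\zeta_0}+o(1)\big)\sqrt{2\gamma_t}\,\sigma_t(r).
$$

Since $\sqrt{v'/\zeta_0}<R$, Eqs. 9 and 10 hold in this range for any fixed $\eta>0$ and all large $T$. The earlier iterations cost $O(\sqrt T)$, as $f$ is bounded.

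Because $\sigma_{s-1}\le1$, we have $\sigma_{s-1}^2(r_s)\le(1+\zeta)(1-\pi_s)$. Cauchy–Schwarz and Eqs. 11–12 then yield

$$
R_T\le O(\sqrt T)+2\eta T+2\beta_T\sqrt{2(1+\zeta)T\gamma_T}=2\eta T+o(T).
$$

So $R_T=o(T)$ almost surely. Eq. 5 and the strong law give $\tilde R_T/T\to\bar\epsilon$, and Eq. 6 follows from Eq. 7 as before.

**Step 5. Check the calibration.** It remains to show that every sub-Gaussian constant $R$ of $\xi_s$ has $R^2>v$. For $x$ near zero,

$$
\ln\mathbb Ee^{x\xi_s}=\tfrac12vx^2+\tfrac16\mathbb E[\xi_s^3]\,x^3+O(x^4)\le\tfrac12R^2x^2.
$$

Hence $R^2\ge v$, and equality would force $\mathbb E\xi_s^3=0$. The density of $\epsilon_s$ is strictly decreasing on $[0,c]$, so it is a nondegenerate mixture of uniform densities on intervals $[0,z]$ (Khinchine's representation). That is, $\epsilon_s$ has the law of $UZ$, with $U$ uniform on $[0,1]$ and $Z>0$ independent and nonconstant. Expanding the third moment gives $\mathbb E\xi_s^3=\frac14\mathbb E[Z(Z-\mathbb EZ)^2]>0$, so $R^2>v$. ∎
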